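\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{Computational Limits of Score-Based Online Learning to Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Perceptron-like algorithms rank with bounded cumulative NDCG or AP loss when a linear ranker orders every list correctly with a margin $\gamma$. We ask how far this assumption can be relaxed if the learner may sort by an arbitrary nonlinear scoring function. Suppose that a linear ranker in dimension $d$ meets the margin on all but an $\eta$ fraction of the lists. Then loss $O(d\eta)$ is achievable in polynomial time. We prove that loss $d^{1-\epsilon}\eta$ is not, for any $\epsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds for lists of two documents and an inverse polynomial margin, and it places no restriction on the form of the scoring function. The main tool is a linearization theorem: on suitably translated lists, any accurate scoring function yields an almost equally accurate linear one. We also show that, if the linear ranker is only promised to get the first position right, with a margin and on every list, then learning any accurate scoring function is NP-hard for lists of four documents. A kernel perceptron that examines the whole list makes only quasi-polynomially many mistakes under the same promise.
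\end{abstract}

\section{Introduction}

Most methods for learning to rank assign a score to each document and sort by it. The result is judged by a measure such as Normalized Discounted Cumulative Gain (NDCG) or Average Precision (AP). \citet{ct15} extended the perceptron theorem of \citet{novikoff} to this setting. If a linear scoring function orders every list correctly with margin $\gamma$, one of their algorithms has cumulative loss $O(1/\gamma^2)$, whatever the number and length of the lists.

A perfect ranker is a strong assumption, and there are two natural ways to weaken it. The ranker may fail on a few lists, or it may be correct only at the top of each list. In either case the perceptron still competes with a convex surrogate loss, but that loss can be far larger than the true loss. One may hope that the fault lies with convex surrogates or with linear scores. Chaudhuri and Tewari propose kernel scoring functions as the next step, and practical systems use boosted trees and neural networks.

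We show that the obstacle remains for \emph{every} kind of scoring function. Our contributions are as follows.
\begin{itemize}
\item We determine, up to a factor $d^{\epsilon}$, how well an efficient score-based learner can compete with an imperfect linear ranker on i.i.d.\ lists. A factor $O(d)$ is achievable (Proposition~\ref{prop:dim}). A factor $d^{1-\epsilon}$ is NP-hard, and so is a fixed power of $1/\gamma$ (Theorem~\ref{thm:main}, Corollary~\ref{cor:main}). To our knowledge, earlier lower bounds covering arbitrary scoring functions were subpolynomial, even under cryptographic or average-case assumptions.
\item We prove a linearization theorem (Theorem~\ref{thm:lin}). It encodes a system of linear inequalities as a distribution over pairs of documents. Any function that ranks the pairs well, however irregular it is, yields an approximate solution of the system.
\item We show that Novikoff's theorem has no efficient score-based analogue under separability at the top of the list, even with four documents and no noise (Theorem~\ref{thm:top}). An algorithm that sees the whole list before scoring does have a quasi-polynomial mistake bound (Proposition~\ref{prop:aware}).
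\end{itemize}

Section~\ref{sec:def} sets up the problem, and Section~\ref{sec:upper} reviews what linear rankers achieve. Section~\ref{sec:top} treats separability at the top, where the main idea appears in its simplest form. Section~\ref{sec:lin} proves the linearization theorem, and Section~\ref{sec:main} derives the main lower bound. Section~\ref{sec:related} discusses earlier work.

\section{Problem Definition}
\label{sec:def}

A list $X$ consists of $m$ query-document feature vectors $x_1,\ldots,x_m$ in the unit ball of $\mathbb{R}^d$. It comes with a vector $R$ of nonnegative integer relevance grades. Let $\pi(i)$ be the document in position $i$ of a ranking. Then $\mathrm{NDCG}_k$ is $\sum_{i\le k}(2^{R_{\pi(i)}}-1)/\log_2(i+1)$ divided by its maximum over rankings, and $\mathrm{NDCG}=\mathrm{NDCG}_m$. For binary grades, AP is the average, over the relevant documents, of the precision at their positions. The loss induced by a measure is one minus its value.

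We use two special cases. For binary grades, the $\mathrm{NDCG}_1$ loss is $1$ if the first document is irrelevant and $0$ otherwise. For one relevant and one irrelevant document, the wrong order costs more than $1/3$ in both NDCG and AP.

A unit vector $w$ \emph{has margin $\gamma$} on a list, where $0<\gamma\le1$, if
\begin{equation}
\label{eq:margin}
\ip{w}{x_i-x_j}\ge\gamma\quad\text{whenever }R_i>R_j .
\end{equation}
For a sequence of $T$ lists, $L_T(w)$ denotes the number on which \eqref{eq:margin} fails.

\medskip\noindent{\bf Score-based algorithms}: A \emph{scoring function} is any map $f:\mathbb{R}^d\to\mathbb{R}$. It ranks a list by decreasing $f(x_i)$, with ties broken uniformly at random. An online algorithm is \emph{score-based} if it ranks list $t$ by a scoring function $f_t$ determined by the earlier rounds and its own randomness. It is \emph{efficient} if its running time, including evaluations of $f_t$, is polynomial in $d$, $1/\gamma$ and the total size of the lists. Both algorithms of \citet{ct15} are score-based. So are their kernel versions, and so is any tree or neural model applied to one feature vector at a time.

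Our hard distributions have finite support, and the documents within a list are distinct. Random tie-breaking then amounts to using a random injective refinement of $f$. It therefore suffices to prove lower bounds for injective $f$.

\medskip\noindent{\bf From a gap to a lower bound}: We start from the PCP theorem \citep{almss}. There is a constant $\rho_0>0$ for which the following promise problem is NP-hard. Given a 3-CNF formula with three distinct variables per clause, decide whether it is satisfiable (\textsc{Yes}) or every assignment falsifies at least a $\rho_0$ fraction of the clauses (\textsc{No}).

Our reductions run in polynomial time and output a sampler of lists. In the \textsc{No} case, every scoring function has expected loss at least some inverse polynomial $\theta$. Feed independent samples to an efficient score-based algorithm, enforcing its time bound. Since $f_t$ is independent of list $t$, the expected average loss is at least $\theta$ in the \textsc{No} case. Suppose that the algorithm's guarantee makes it at most $\theta/2$ in the \textsc{Yes} case, for some polynomial $T$. Then repeated runs decide the promise problem, and $\mathrm{NP}\subseteq\mathrm{BPP}$. The same reasoning applies to batch learners that output a scoring function.

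\section{Linear Rankers on Nonseparable Data}
\label{sec:upper}

We recall the two guarantees against which the lower bounds should be read. The first is essentially the bound for the second algorithm of \citet{ct15}. Start with the zero vector. After each round with nonzero loss, find a pair with $R_i>R_j$ in which $x_i$ is not scored above $x_j$, and add $x_i-x_j$ to the weight vector.

\begin{prop}
\label{prop:perc}
For every unit vector $w$, this perceptron has cumulative NDCG or AP loss at most $6L_T(w)/\gamma+4/\gamma^2$.
\end{prop}
\begin{proof}
After $U$ updates, the weight vector has norm at most $2\sqrt U$. Its inner product with $w$ is at least $\gamma U-3L_T(w)$. Now use $2\sqrt U\le\gamma U/2+2/\gamma$, and note that the loss is at most $U$.
\end{proof}

The second guarantee uses the subsampling idea of \citet{kl}.

\begin{prop}
\label{prop:dim}
Let the lists be i.i.d., and suppose that some $w$ satisfies \eqref{eq:margin} with probability at least $1-\eta$. For any $\zeta>0$, a linear scoring function with expected NDCG or AP loss $O(d\eta+\zeta)$ can be found, with high probability, in time polynomial in $1/\zeta$ and the size of a list.
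\end{prop}
\begin{proof}
Call a list clean if $w$ satisfies \eqref{eq:margin} on it. We may assume $\eta\le1/2$. Draw $n\le1/(2\eta)$ lists. With probability at least $1/2$, all are clean. Compute the vector of least norm that separates every pair of different grades by at least $1$, in the right direction.

Such a vector is determined by at most $d$ of its constraints. By the leave-one-out argument, it misranks a fresh clean list with probability at most $d/(n+1)$ on average. So with probability at least $1/4$ its loss is at most $\eta+2d/n$. Try every power of two $n\le 2d/\zeta$ several times, and select by validation.
\end{proof}

\section{Separability at the Top of the List}
\label{sec:top}

Condition~\eqref{eq:margin} constrains the whole list, even when only the first position counts. For binary grades, the natural condition for $\mathrm{NDCG}_1$ is
\begin{equation}
\label{eq:top}
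\max_{i:R_i=1}\ip{w}{x_i}\ \ge\ \max_{j:R_j=0}\ip{w}{x_j}+\gamma ,
\end{equation}
for a unit vector $w$. This is the weak margin condition of \citet{knj} with $k=1$.

\subsection{Lower Bound}

A linear ranker is unaffected if every document in a list is shifted by the same vector. A nonlinear scoring function must cope with all shifts using one total order, and this limits what it can do.

\begin{thm}
\label{thm:top}
There is a reduction to distributions over lists of at most four documents, with $\gamma=\Omega(1/d)$, such that:
\begin{itemize}
\item in the \textsc{Yes} case, some unit vector satisfies \eqref{eq:top} on every list;
\item in the \textsc{No} case, every scoring function has expected $\mathrm{NDCG}_1$ loss at least $\rho_0/8$.
\end{itemize}
Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient score-based algorithm guarantees cumulative $\mathrm{NDCG}_1$ loss $\poly(d,1/\gamma)\,T^{1-\kappa}$ under \eqref{eq:top}, for any $\kappa>0$.
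\end{thm}

\begin{proof}
Let the formula have $d$ variables, and put $N=\lceil12/\rho_0\rceil$. For a literal $\ell$ on variable $i$, let $e_\ell=e_i$ if $\ell$ is positive and $e_\ell=-e_i$ otherwise. Draw a uniform point $z\in\{1,\ldots,N\}^d$ and a uniform clause. The list has one irrelevant document, $z$. With probability $1/2$, the relevant documents are the points $z+e_\ell$ for the three literals of the clause. Otherwise they are $z+e_i$ and $z-e_i$, for a uniform variable $i$ of the clause. Finally, divide all features by $(N+1)\lceil\sqrt d\,\rceil$.

A satisfying assignment, written as a vector in $\{\pm1/\sqrt d\}^d$, satisfies \eqref{eq:top} with $\gamma=1/(2d(N+1))$.

Now consider the \textsc{No} case and an injective $f$. Let $p_1$ and $p_2$ be its expected losses on the two kinds of list. Put $U_i(z)=\mathbf{1}[f(z+e_i)>f(z)]$. The difference $U_i(z)-U_i(z-e_i)$ equals $1$ if $z$ is a local minimum of $f$ along coordinate $i$. It equals $-1$ at a local maximum and $0$ elsewhere. Its expectation telescopes and is at most $1/N$. A local maximum along the random coordinate $i$ has probability exactly $p_2$, so a local minimum has probability at most $p_2+1/N$.

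Read $U(z)$ as a truth assignment. If $f$ succeeds on a list of the first kind, then $f(z+e_\ell)>f(z)$ for some literal $\ell$ of the clause. That literal is true under $U(z)$ unless $z$ is a local minimum along its variable. Therefore $\rho_0\le p_1+3(p_2+1/N)$, which gives $(p_1+p_2)/2\ge\rho_0/8$.
\end{proof}

\subsection{An Algorithm That Examines the Whole List}

The hardness comes from scoring documents separately. To see this we adapt the rational approximation method of \citet{ks}, which \citet{bps} used for bandit classification.

\begin{prop}
\label{prop:aware}
For lists of at most four documents satisfying \eqref{eq:top}, there is an efficient algorithm, not score-based, with cumulative $\mathrm{NDCG}_1$ loss $2^{O(\log^2(2/\gamma))}$.
\end{prop}
\begin{proof}
Treat each list length separately. Let $J=\lceil\log_2(2/\gamma)\rceil$ and $a(y)=\prod_{j=0}^{J}(y+2^{1-j})^4$. Then $a(-y)\le a(y)$ for $y\ge0$. If $y\in[\gamma,2]$, some $2^{1-j}$ lies in $[y,2y]$, so $a(-y)\le a(y)/81$. Define
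\[
a_{ij}=a(\ip{w}{x_i-x_j}),\qquad Z=\prod_{i<j}(a_{ij}+a_{ji}),\qquad p_i=Z\prod_{j\ne i}\frac{a_{ij}}{a_{ij}+a_{ji}} .
\]
The document that $w$ scores highest has $p_i\ge Z/8$, and every irrelevant document has $p_j\le Z/81$. So the average of $p_i$ over the relevant documents exceeds each irrelevant $p_j$ by at least $Z/40\ge2^{-O(J^2)}$.

Each $p_i$ is a polynomial of degree at most $24(J+1)$ in the scores $\ip{w}{x_j}$, and its coefficients have absolute sum $2^{O(J)}$. Hence $p_i=\ip{W_i}{\Phi(X)}$, where $\Phi(X)=(1,x_1,\ldots,x_m)^{\otimes24(J+1)}$ and both vectors have norm $2^{O(J)}$.

Keep one weight vector for each index $i$, and rank by their inner products with $\Phi(X)$. When an irrelevant document comes first, subtract $\Phi(X)$ from its vector and add equal shares of $\Phi(X)$ to the vectors of the relevant documents. Novikoff's argument bounds the number of updates by $2^{O(J^2)}$. The polynomial kernel gives an efficient implementation.
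\end{proof}

\section{From Arbitrary Scoring Functions to Linear Ones}
\label{sec:lin}

To treat noise we must recover a real weight vector from the scoring function. An \emph{inequality} is a pair $\varphi=(b,a)\in\mathbb{Z}\times\mathbb{Z}^D$, with value $\varphi(w)=b+\ip{a}{w}$ at $w\in\mathbb{R}^D$. A \emph{system of size $Q$} consists of a set $\cH$ of inequalities and a nonempty subset $\cS\subseteq\cH$, such that:
\begin{itemize}
\item $D+1\le Q$, $|\cH|\le Q$, and $|b|+\|a\|_1\le Q$ for all $(b,a)\in\cH$;
\item $\cH$ contains $(0,0)$ and $(1,\pm e_i)$ for every $i$.
\end{itemize}
The associated task is to keep every member of $\cH$ nonnegative while making most members of $\cS$ zero. Throughout, $Q$ is an integer larger than a suitable absolute constant.

\subsection{The Distribution over Pairs}

Set
\[
J=Q^3,\quad s=Q^4,\quad \sigma=Q^7,\quad S=Q^8,\quad M=Q^{17},\quad N=Q^{19},\quad \lambda=Q^{-55}.
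\]
In this section, boxes consist of integer points. A point $z=(\tau,u)\in\mathbb{Z}\times\mathbb{Z}^D$ has \emph{height} $\tau$ and lies in \emph{column} $u$. Let $e_0=(1,0)$ be the vertical unit vector. For $\varphi=(b,a)$, let $v_\varphi=(\sigma b,a)$. A list consists of an irrelevant document $z$ and one relevant document, drawn as follows.
\begin{itemize}
\item \emph{Hard test}, with probability $1-\lambda$. Draw $z\in[-M,N+M]^{D+1}$ and $\varphi\in\cH$ uniformly. The relevant document is $z+v_\varphi+e_0$.
\item \emph{Soft test}, with probability $\lambda$. Draw $z\in[1,N]^{D+1}$ and $\varphi\in\cS$ uniformly. The relevant document is $z-Sv_\varphi+e_0$.
\end{itemize}
The features are these points divided by $2NQ$, so they lie in the unit ball. We suppress this scaling in arguments of $f$.

\begin{thm}[Linearization]
\label{thm:lin}
This distribution has the following properties.
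\begin{enumerate}
\item[(a)] Suppose that $\varphi(w)\ge0$ for all $\varphi\in\cH$, and $\varphi(w)=0$ for all but an $\eta$ fraction of $\cS$. Then some unit vector has margin $Q^{-28}$ with probability at least $1-\lambda\eta$.
\item[(b)] Suppose that some scoring function misranks the pair with probability at most $\lambda\rho$, where $\rho\le1/4$. Then there is a $w$ with $\varphi(w)\ge-1/Q$ for all $\varphi\in\cH$, and $\varphi(w)\le1/Q$ for all but a $2\rho+1/Q$ fraction of $\cS$.
\end{enumerate}
\end{thm}

For (a), use the weight vector $(1,\sigma w)$. The score difference is $1+\sigma\varphi(w)$ on a hard test and $1-S\sigma\varphi(w)$ on a soft test. Since $\|w\|_\infty\le1$, the weight vector has norm at most $\sigma\sqrt Q$. After normalization, a score difference of $1$ becomes at least $1/(2NQ\sigma\sqrt Q)\ge Q^{-28}$.

The rest of the section proves (b). Fix an injective $f$ as in (b). It fails a hard test with probability at most $\lambda$, and a soft test with probability at most $\rho$.

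\subsection{Slopes of Level Sets}

We first show that the level sets of $f$ behave like Lipschitz graphs whose slopes nearly satisfy $\cH$.

Call a column in $[-M,N+M]^D$ \emph{regular} if $f$ passes every hard test whose point $z$ lies in that column. Since $(0,0)\in\cH$, the function $f$ increases strictly along a regular column, over the heights $[-M,N+M]$. Each column carries at most $2NQ$ hard tests, and $(N+2M+1)^D\le2N^D$. Hence, for uniform $u\in[1,N]^D$ and any fixed $p$ with $\|p\|_\infty\le M$,
\begin{equation}
\label{eq:irregular}
\Pr[u+p\text{ is irregular}]\le4NQ\lambda=4Q^{-35}.
\end{equation}

Let $y$ be uniform on $[0,s-1]^D$. Call a column $u$ \emph{tame} if both of the following hold.
\begin{enumerate}
\item[(T1)] At most $s^D/(10N)$ columns in $u+[-Q,s+Q]^D$ are irregular.
\item[(T2)] The lattice path from $u$ to $u+y$ that increases the coordinates in order meets an irregular column with probability at most $1/(10N)$.
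\end{enumerate}
By (T2), a tame column is regular. The box in (T1) has at most $2s^D$ points, and the path in (T2) has at most $Qs$ points. So \eqref{eq:irregular} and Markov's inequality give, for uniform $u\in[1,N]^D$ and fixed $p$ with $\|p\|_\infty\le M/2$,
\begin{equation}
\label{eq:tame}
\Pr[u+p\text{ is not tame}]\le10N(2+Qs)\cdot4Q^{-35}\le80Q^{-11}.
\end{equation}

For a level $c\in\mathbb{R}$, let $g_c(u)$ be the least $\tau\in[-M,N+M]$ with $f(\tau,u)\ge c$. If there is none, let $g_c(u)=N+M+1$. Any two values of $g_c$ differ by at most $2N$. If $u$ is regular and $(b,a)\in\cH$, then
\begin{equation}
\label{eq:step}
g_c(u+a)\le g_c(u)+\sigma b+1,
\end{equation}
provided that $b\ge0$ or $-M+\sigma Q\le g_c(u)\le N+M$. Indeed, either the right side exceeds $N+M$, or the claim follows from the hard test at $(g_c(u),u)$. Taking $(b,a)=(1,\pm e_i)$ shows that $g_c$ changes by at most $\sigma+1$ between adjacent regular columns.

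Define the smoothed height and its slope by
\[
G_c(u)=\E_y\,g_c(u+y),\qquad w(c,u)_i=\frac{G_c(u)-G_c(u+e_i)}{\sigma}.
\]

\begin{lem}
\label{lem:slope}
Let $u$ be tame and $-M/2\le g_c(u)\le N+M/2$. For $\varphi=(b,a)\in\cH$, put $\Delta=G_c(u)+\sigma b-G_c(u+a)$. Then
\[
|G_c(u)-g_c(u)|\le2Q^{12},\qquad \Delta\ge-2,\qquad \Big|\varphi(w(c,u))-\frac{\Delta}{\sigma}\Big|\le\frac1{4Q}.
\]
In particular, $\varphi(w(c,u))\ge-1/Q$.
\end{lem}

\begin{proof}
If the path in (T2) is regular, then $|g_c(u+y)-g_c(u)|\le(\sigma+1)Ds$. The other values of $y$ contribute at most $2N/(10N)$ to the expectation. This proves the first inequality.

If the path is regular, \eqref{eq:step} also applies at $u+y$, so $g_c(u+y)+\sigma b-g_c(u+y+a)\ge-1$. For all other $y$ this quantity is at least $-3N$. This proves the second inequality.

For the third, let $\psi_i(v)=g_c(v)-g_c(v+e_i)$. Take any $p$ such that $p$ and $p+e_i$ have $\ell_1$ norm at most $Q$. By (T1), clipping $\psi_i$ to $[-2\sigma,2\sigma]$ changes $\E_y\psi_i(u+p+y)$ by at most $2N\cdot2/(10N)<1/2$. The laws of $y$ and $p+y$ are within total variation distance $Q/s$. Therefore
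\[
\big|\E_y\psi_i(u+p+y)-\sigma w(c,u)_i\big|\le4\sigma Q/s+1\le5Q^4 .
\]
Telescope along a shortest lattice path from $0$ to $a$, which has at most $Q$ steps. This shows that $G_c(u)-G_c(u+a)$ is within $5Q^5$ of $\sigma\ip{a}{w(c,u)}$. Finally, $5Q^5/\sigma\le1/(4Q)$.
\end{proof}

\subsection{Choosing a Level}

It is tempting to use the slope at $z$ of the level set through $z$. However, every point could lie at an exceptional place, such as a corner, of its own level set. A soft test controls only an average slope along a segment, so we need a level on which most points of the segment agree. We choose it by min-wise hashing \citep{broder} with a random radius, as in the random partitions of \citet{ckr}.

\begin{proof}[Proof of Theorem~\ref{thm:lin}(b)]
Let $\cC$ be the set of values of $f$ on $[-M,N+M]^{D+1}$. Then $\ln|\cC|\le Q\ln(2N)$. For a point $p$ and a radius $r$, let
\[
I(p,r)=\{c\in\cC: f(p-re_0)\le c\le f(p+re_0)\}.
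\]
Put $\delta=S+1$. Draw a uniformly random ordering of $\cC$ and a uniform radius $h\in\{2\delta,4\delta,\ldots,2J\delta\}$. Let $c(p)$ be the first element of $I(p,h)$ in this ordering, or an arbitrary fixed level if the set is empty. For $p$ in column $u$, let $W(p)=w(c(p),u)$.

Independently draw uniform $z\in[1,N]^{D+1}$, $\varphi=(b,a)\in\cS$ and $j\in\{1,\ldots,S\}$. For $0\le k\le S$, write $z_k=z-kv_\varphi=(\tau_k,u_k)$. We have $\|kv_\varphi\|_1\le Q^{16}$ and $h+2\delta\le3Q^{11}$. Thus all heights used below lie in $[-M/2,N+M/2]$. We impose four events.

\medskip\noindent{\bf Event 1}: \emph{The columns $u_0,\ldots,u_S$ are tame.} By \eqref{eq:tame}, this fails with probability at most $Q^{-2}$.

\medskip\noindent{\bf Event 2}: \emph{The soft test for $\varphi$ passes at both $z+he_0$ and $z-he_0$.} Each of these points is within total variation distance $h/N$ of uniform. So this fails with probability at most $2\rho+Q^{-2}$.

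Assume Events 1 and 2. The hard tests for $\varphi$ give $f(z_k+re_0)<f(z_{k-1}+(r+1)e_0)$ for all offsets $r$ in range. Combine these inequalities with the soft tests and with monotonicity along columns. For $r=\pm h$ and every $k$, we get
\[
f(z_k+(r-\delta)e_0)\le f(z+re_0)<f(z_S+(r+1)e_0)\le f(z_k+(r+\delta)e_0).
\]
Consequently,
\begin{equation}
\label{eq:sandwich}
I(z_k,h-\delta)\subseteq I(z,h)\subseteq I(z_k,h+\delta)\qquad(0\le k\le S).
\end{equation}

\noindent{\bf Event 3}: \emph{The first element of $I(z_j,h+\delta)$ lies in $I(z_j,h-\delta)$.} Fix $z,\varphi,j$ satisfying Event 1. The sets $I(z_j,r)$ are nonempty and increase with $r$. The probability of failure, over the ordering and $h$, is
\[
\E_h\Big[1-\frac{|I(z_j,h-\delta)|}{|I(z_j,h+\delta)|}\Big]
\le\frac1J\sum_{i=1}^J\ln\frac{|I(z_j,(2i+1)\delta)|}{|I(z_j,(2i-1)\delta)|}
\le\frac{\ln|\cC|}{J}\le\frac{\ln(2N)}{Q^2}.
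\]
Under Events 1 and 2, both $I(z,h)$ and $I(z_j,h)$ lie between the two sets named in Event 3. So Events 1--3 imply $c(z_j)=c(z)$.

\medskip\noindent{\bf Event 4}: \emph{$\Delta_j\le\sigma/(2Q)$}, where $c=c(z)$ and $\Delta_k=G_c(u_k)+\sigma b-G_c(u_{k-1})$. Fix everything except $j$, and assume Events 1 and 2. By \eqref{eq:sandwich}, $|g_c(u_k)-\tau_k|\le h+\delta$ for every $k$. Hence Lemma~\ref{lem:slope} applies at every $u_k$. Since $u_{k-1}=u_k+a$, it gives $\Delta_k\ge-2$. Since $\tau_S+S\sigma b=\tau_0$, it also gives
\[
\sum_{k=1}^S(\Delta_k+2)=G_c(u_S)+S\sigma b-G_c(u_0)+2S\le2(h+\delta)+4Q^{12}+2S\le5Q^{12}.
\]
By Markov's inequality over $j$, Event 4 fails with probability at most $5Q^{12}\cdot2Q/(S\sigma)=10/Q^2$.

\medskip
Call a pair $(p,\varphi)$ \emph{successful} if $\varphi(W(p))\le1/Q$ and every inequality of $\cH$ is at least $-1/Q$ at $W(p)$. By Lemma~\ref{lem:slope}, the four events make $(z_j,\varphi)$ successful.

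Given all the other random choices, the laws of $z_j$ and $z$ are within total variation distance $Q^{16}/N=Q^{-3}$. Adding the failure probabilities, we find that $(z,\varphi)$ is successful with probability at least $1-2\rho-1/Q>0$. The vector $W(z)$ is independent of $\varphi$, so one of its values has both required properties.
\end{proof}

\section{Hardness of Competing with a Linear Ranker}
\label{sec:main}

We need systems that remain hard when each inequality has an inverse polynomial tolerance.

\begin{thm}
\label{thm:system}
For every $\epsilon\in(0,1/2)$, there is a reduction to systems $(\cH,\cS)$ of size $Q$, with $Q$ polynomially related to the size of the formula, such that:
\begin{itemize}
\item in the \textsc{Yes} case, some $w$ has $\varphi(w)\ge0$ on $\cH$ and $\varphi(w)=0$ on all but a $Q^{-1+\epsilon}$ fraction of $\cS$;
\item in the \textsc{No} case, every $w$ with $\varphi(w)\ge-1/Q$ on $\cH$ has $\varphi(w)>1/Q$ on at least a $Q^{-\epsilon}$ fraction of $\cS$.
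\end{itemize}
\end{thm}

Appendix~\ref{app} contains the proof. Our main result follows.

\begin{thm}
\label{thm:main}
For every $\epsilon\in(0,1/2)$, there is a reduction to distributions over lists of two documents in $\mathbb{R}^d$ such that:
\begin{itemize}
\item in the \textsc{Yes} case, some unit vector has margin $\gamma=d^{-28}$ except with probability at most $d^{-56+\epsilon}$;
\item in the \textsc{No} case, every scoring function has expected NDCG loss and expected AP loss at least $d^{-55-\epsilon}$.
\end{itemize}
\end{thm}
\begin{proof}
Apply Theorem~\ref{thm:system} with $\epsilon/2$, and then Theorem~\ref{thm:lin}. Pad the features with zeros so that $d=Q$. Part (a) of Theorem~\ref{thm:lin} gives the \textsc{Yes} case. In the \textsc{No} case take $\rho=Q^{-\epsilon/2}/4$. Then $2\rho+1/Q<Q^{-\epsilon/2}$, so by part (b) every scoring function misranks with probability more than $\lambda\rho$. Its loss is at least $\lambda\rho/3$, which exceeds $d^{-55-\epsilon}$ for large $d$.
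\end{proof}

\begin{cor}
\label{cor:main}
Fix $\epsilon,\kappa>0$, and let $\alpha$ be either $d^{1-\epsilon}$ or $\gamma^{-1/29}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient score-based algorithm guarantees, for every unit vector $w$, an expected cumulative NDCG (or AP) loss of at most
\[
\alpha\,\E L_T(w)+\poly(d,1/\gamma)\,T^{1-\kappa}.
\]
This holds even for i.i.d.\ lists of two documents. Likewise, in the setting of Proposition~\ref{prop:dim}, no learner running in time $\poly(d,1/\gamma,1/\zeta)$ outputs an efficiently computable scoring function with expected loss at most $\alpha\eta+\zeta$.
\end{cor}
\begin{proof}
When $\gamma=d^{-28}$, we have $\gamma^{-1/29}=d^{1-1/29}$. So it suffices to treat $\alpha=d^{1-\epsilon}$ with $\epsilon<1$. Apply Theorem~\ref{thm:main} with $\epsilon/3$, and let $\theta=d^{-55-\epsilon/3}$. In the \textsc{Yes} case, the first term contributes at most $d^{-55-2\epsilon/3}\le\theta/4$ per round. The second contributes at most $\theta/4$ per round for a polynomial $T$. For a batch learner, take $\zeta=\theta/4$. Now argue as in Section~\ref{sec:def}.
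\end{proof}

\noindent{\bf Significance of the bound}: Proposition~\ref{prop:dim} and Corollary~\ref{cor:main} match up to a factor $d^\epsilon$. In this worst-case sense, replacing linear scores by kernels, trees or networks gains almost nothing. They also cannot remove the polynomial dependence on $1/\gamma$ in the coefficient of $L_T(w)$ in Proposition~\ref{prop:perc}.

\medskip\noindent{\bf What the bound does not say}: The exponent $1/29$ is not optimized and does not match the exponent $1$ of the perceptron. Both loss levels in Theorem~\ref{thm:main} are inverse polynomial, so the theorem concerns their ratio. Finally, it does not cover rankers that compare documents directly, or that normalize features within a list. Our hard distributions are easy for a ranker that sees the difference of the two feature vectors.

\section{Related Work on Hardness of Ranking and Classification}
\label{sec:related}

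With two documents and a \emph{linear} output, ranking is the problem of learning a halfspace from difference vectors. \citet{abss} and \citet{ak} proved almost polynomial hardness of approximation for that problem. \citet{dkm} ruled out a factor $(1/\gamma)^{c}$, for some $c>0$, under the Sliding Scale Conjecture. \citet{hs} recently proved NP-hardness within $n^{1-\epsilon}$ for the minimum distance of a length-$n$ linear code over any field. Theirs is the closest result to Theorem~\ref{thm:system}. We need nonnegativity, bounded coefficients and an inverse polynomial tolerance, and we give a direct proof. None of these results constrains a nonlinear output.

For richer outputs, \citet{bgs} proved NP-hardness of learning noisy halfspaces by polynomial threshold functions of constant degree. \citet{dls} proved a factor of nearly $1/\gamma$ for efficient kernel methods that minimize a convex loss. For unrestricted classifiers, \citet{daniely} and \citet{tiegel} proved subpolynomial factors under average-case and lattice assumptions. Those bounds also cover rankers that compare documents directly. Ours covers only score-based rankers, but gives the optimal exponent of $d$ and assumes only $\mathrm{NP}\not\subseteq\mathrm{BPP}$. \citet{abx} identified barriers to proving NP-hardness for unrestricted classifiers. They do not apply here, because our reductions use the fact that comparisons made by scores are transitive.

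Transitivity has been used before, through the feedback arc set problem \citep{css,dmj}. If the $d$ possible documents have one-hot features, every scoring function is linear, and hardness of feedback arc set transfers. That route cannot give a polynomial factor, since feedback arc set has an $O(\log d\log\log d)$ approximation \citep{enss}. Our distributions instead involve exponentially many translated documents.

\citet{knj} introduced the weak margin condition and related it to a nonconvex surrogate. Their perceptron bounds use stronger conditions. Theorem~\ref{thm:top} shows that some strengthening is necessary for every efficient score-based method.

\section{Conclusion}

We studied two relaxations of the perfect-ranker assumption, and allowed the learner any scoring function. When the ranker fails on a few lists, the best efficiently achievable factor is $d$, up to an arbitrarily small power of $d$. When the ranker is correct only at the top, learning is NP-hard even without noise.

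Two questions remain. The first is the correct exponent of $1/\gamma$, which lies between $1/29$ and $1$. The second is whether a polynomial factor is also unavoidable for rankers that examine the whole list. For two documents, this is the question of polynomial hardness for improper agnostic learning of halfspaces, which our method does not reach.

\appendix
\section{Proof of Theorem~\ref{thm:system}}
\label{app}

The system will be a linear relaxation, in the style of \citet{sa}, of the formula together with hash trees \citep{merkle} computed from its variables. A satisfying assignment gives each hash a single value. If a fractional solution gave every hash only a few likely values, we could decode the trees from the root and satisfy almost all clauses. So in the \textsc{No} case a fractional solution must be spread out.

Fix an integer $k\ge4/\epsilon$. Let $n$ bound the numbers of variables and clauses, and assume that $n$ is large. Let $B$ be the least power of two with $B\ge n^C$, where the constant $C\ge1$ is chosen later. Put
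\[
K=B^k,\qquad A=B^{k+2},\qquad \Sigma=\{0,1\}^{\log_2A},\qquad q=\lceil\sqrt{\log_2n}\,\rceil .
\]
For large $n$ we have $\log_2\log_2A\le q$. Hence the constants hidden in $O(q)$ below depend on $k$ but not on $C$.

\subsection{Hash Functions}

We use the expanders of \citet{guv}. Fix $\nu>0$. For a finite set $\mathcal{Y}$ of bit strings, an integer $K'\le|\mathcal{Y}|$ and $\xi>0$, they construct a polynomial-time computable map $\Gamma:\mathcal{Y}\times[\Delta]\to[A']$ with
\[
\Delta=O\big((\log|\mathcal{Y}|)(\log K')/\xi\big)^{1+1/\nu},\qquad A'\le\Delta^2K'^{\,1+\nu},
\]
such that $|\Gamma(E\times[\Delta])|\ge(1-\xi)\Delta|E|$ whenever $|E|\le K'$. We call the second argument the \emph{seed}.

We always take $\nu=1/k$ and $K'=2K$, and we will have $\Delta=2^{O(q)}$. Then $A'\le4\Delta^2B^{k+1}\le A$, so we may regard the output as an element of $\Sigma$. The ordering argument in the next lemma is standard in sparse recovery \citep{bgiks}.

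\begin{lem}
\label{lem:decode}
Let $\xi<1/4$, and let $Y$ be a random element of $\mathcal{Y}$. Suppose that for each seed $\omega$ there is a set $H_\omega$ of size at most $K$ with $\Pr[\Gamma(Y,\omega)\notin H_\omega]\le\beta$. Then there are maps $\mathrm{dec}_\omega$ such that
\[
\E_\omega\Pr[\mathrm{dec}_\omega(\Gamma(Y,\omega))\ne Y]\le\xi+4\beta .
\]
\end{lem}
\begin{proof}
Let $E$ be the set of $y$ with $\Gamma(y,\omega)\in H_\omega$ for at least $3\Delta/4$ seeds. Then $\Pr[Y\notin E]\le4\beta$. A subset of $E$ of size $2K$ would have at most $K\Delta+2K\Delta/4$ images, contradicting expansion. So $|E|<2K$.

List $E$ as $y_1,y_2,\ldots$ with probabilities $p_1\ge p_2\ge\cdots$. Let $\mathrm{dec}_\omega$ return the first $y_j$ having the given image. Let $n_j$ be the number of seeds for which $y_j$ is decoded wrongly. The first $j$ elements have at most $\sum_{i\le j}(\Delta-n_i)$ images, so $\sum_{i\le j}n_i\le\xi\Delta j$. Summation by parts gives $\sum_jp_jn_j\le\xi\Delta$.
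\end{proof}

\subsection{A Constraint Satisfaction Problem}

All variables take values in $\Sigma$, and each constraint involves at most three of them. We use two layers of trees to keep the number of variables polynomial.

\medskip\noindent{\bf Outer tree}: Take a complete $2^q$-ary tree of depth $q$, with a variable at each of its $2^{q^2}\ge n$ leaves. Assign each Boolean variable of the formula to a leaf, and read its value from the first bit. Impose the clauses as constraints.

Let $\Gamma_{\rm out}$ be the expander on $\Sigma^{2^q}$ with $\xi=2^{-q}$. For each node of height $i$ and each seed sequence $(\omega_1,\ldots,\omega_i)$, create a \emph{parent} variable. It should equal $\Gamma_{\rm out}(Y,\omega_i)$, where $Y$ lists the variables of the node's children for $(\omega_1,\ldots,\omega_{i-1})$. Enforce this by a circuit of size $2^{O(q)}$. Each gate is a variable constrained to be a function of at most two earlier ones.

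For a fixed node and fixed $(\omega_1,\ldots,\omega_{i-1})$, form a \emph{cluster} from the children together with the gates and parents for all $\omega_i$. Choose $h=O(q)$, with $h\ge q$, so that every cluster has at most $2^h$ variables.

\medskip\noindent{\bf Inner trees}: For each cluster, place its variables at the leaves of a binary tree of depth $h$, padding with unconstrained variables. Let $\Gamma_{\rm in}$ be the expander on $\Sigma^2$ with $\xi=2^{-4h}$. Create a variable for each internal node and seed sequence, as above. A single constraint makes it the $\Gamma_{\rm in}$-hash of its two children under the last seed.

\medskip
Both expanders have $2^{O(q)}$ seeds, and both trees have depth $O(q)$. So there are $2^{O(q^2)}$ variables and constraints. Pad to exactly $r=n^{c}$ variables and at most $r$ constraints, where the integer $c\ge2$ depends only on $k$. In the \textsc{Yes} case all constraints can be satisfied, since the variables above the leaves are computed from the leaves.

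An \emph{$\ell$-local distribution} assigns a distribution on $\Sigma^V$ to each set $V$ of at most $\ell$ variables, consistently under marginalization. Every event involving at most $\ell$ variables then has a well-defined probability. A value of a variable is \emph{light} if its probability is below $1/K$.

\begin{lem}
\label{lem:light}
In the \textsc{No} case, consider a $4$-local distribution that violates each constraint with probability at most $1/n$. Then some variable takes a light value with probability greater than $1/n$.
\end{lem}
\begin{proof}
Suppose not, and put $\tau=2^{-4h}\ge1/n$. Each variable then lies in a set of at most $K$ values, except with probability at most $\tau$. Define $\err(v\mid v')=\min_g\Pr[v\ne g(v')]$. Composing predictors on the joint distribution of three variables gives
\begin{equation}
\label{eq:triangle}
\err(v\mid v'')\le\err(v\mid v')+\err(v'\mid v'').
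\end{equation}

\emph{Decoding a cluster.} Fix an inner node and the seeds below it. Let $Y$ be its pair of children, and let $P_\omega$ be its variable for seed $\omega$. The law of $Y$ does not depend on $\omega$, and Lemma~\ref{lem:decode} applies with $\beta=2\tau$. Allowing a further $\tau$ for the hash constraint, each child $v$ has $\E_\omega\err(v\mid P_\omega)\le10\tau$.

Choose the seeds at random and apply \eqref{eq:triangle} along each path. It follows that some root variable $Z$ of the inner tree satisfies
\[
\sum_{v\text{ in the cluster}}\err(v\mid Z)\le2^h\cdot10h\tau\le2^{-2h}.
\]
Let $\hat v$ be the best prediction of $v$ from $Z$. All these predictions are functions of one variable, so they have a true joint distribution.

\emph{Decoding an outer node.} Now let $Y$ and $P_\omega$ be the children and parents in the cluster. By $4$-locality, the predictions violate any given gate constraint with probability at most $\tau+2^{-2h}$. By a union bound, $\hat P_\omega=\Gamma_{\rm out}(\hat Y,\omega)$ except with probability at most $2^h(\tau+2^{-2h})$. Thus Lemma~\ref{lem:decode} applies to $\hat Y$ with
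\[
\beta=(2^h+1)(\tau+2^{-2h})\le2^{2-h}.
\]
For a child $v$, use the joint distribution of $Z$, $v$ and $P_\omega$, and apply the decoder to $P_\omega$. Except with probability at most $\beta$, we have both $v=\hat v$ and $P_\omega=\Gamma_{\rm out}(\hat Y,\omega)$. Therefore
\[
\E_\omega\err(v\mid P_\omega)\le2^{-q}+5\beta\le21\cdot2^{-q}.
\]

\emph{Decoding an assignment.} Choose the outer seeds at random, and let $Z^*$ be the resulting root variable. By \eqref{eq:triangle}, every leaf $v$ has $\E\,\err(v\mid Z^*)\le21q2^{-q}$. Predict all the leaves from $Z^*$. By $4$-locality, each clause is falsified with probability at most $1/n+63q2^{-q}<\rho_0$. This contradicts the \textsc{No} case.
\end{proof}

\begin{lem}
\label{lem:spread}
In the \textsc{No} case, consider a $(k+3)$-local distribution that violates each constraint with probability at most $2r^{-2k-2}$. Then there is a set of $k$ variables whose assignments of probability at most $K^{-k}$ have total probability at least $r^{-2k}$.
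\end{lem}
\begin{proof}
We construct sets $V_j$ of size $j$ whose assignments of probability at most $K^{-j}$ have total probability at least $r^{-2j}$. Start with $V_0=\emptyset$.

For $j<k$, conditioning on an assignment of $V_j$ gives a $4$-local distribution. Call the assignment bad if some constraint then has violation probability above $1/n$. By Markov's inequality, bad assignments have total probability at most $nr\cdot2r^{-2k-2}\le r^{-2k}/2$. Hence the assignments that are not bad and have probability at most $K^{-j}$ carry mass at least $r^{-2j}/2$.

Lemma~\ref{lem:light} supplies a variable for each of them. It lies outside $V_j$, because the variables of $V_j$ are constant after conditioning. One variable $v$ serves at least a $1/r$ fraction of this mass. Put $V_{j+1}=V_j\cup\{v\}$. Its assignments of probability at most $K^{-j-1}$ carry mass at least $r^{-2j}/(2rn)\ge r^{-2j-2}$.
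\end{proof}

\subsection{The System of Inequalities}

Choose $C$ so that $A\ge r^{3k+10}$. This is possible because $c$ does not depend on $C$. Put $Q=A^{k+4}$.

Regard $\Sigma$ as a vector space over $\mathbb{F}_2$. The coordinates of $w$ are indexed by the nonzero $\chi\in\Sigma^r$ supported on at most $k+3$ variables. For $|V|\le k+3$ and $\theta\in\Sigma^V$, define
\[
\varphi_{V,\theta}(w)=1+\sum_{\chi\ne0,\ \mathrm{supp}\,\chi\subseteq V}(-1)^{\ip{\chi}{\theta}}w_\chi .
\]
Let $\cH$ consist of:
\begin{itemize}
\item every $\varphi_{V,\theta}$;
\item every $-\varphi_{V,\theta}$ such that $V$ is the variable set of a constraint and $\theta$ violates it;
\item $(0,0)$ and every $(1,\pm e_\chi)$.
\end{itemize}
Let $\cS$ consist of the $\varphi_{V,\theta}$ with $|V|=k$. We have $D+1\le(rA)^{k+3}$ and $|\cH|\le5(2rA)^{k+3}$, and each inequality has $\ell_1$ norm at most $A^{k+3}$. So this is a system of size $Q$, and it can be constructed in polynomial time.

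\medskip\noindent{\bf The \textsc{Yes} case}: Let $\theta^*\in\Sigma^r$ satisfy all constraints, and put $w_\chi=(-1)^{\ip{\chi}{\theta^*}}$. Then $\varphi_{V,\theta}(w)$ equals $A^{|V|}$ if $\theta$ is the restriction of $\theta^*$ to $V$, and equals $0$ otherwise. All members of $\cH$ are nonnegative. The nonzero members of $\cS$ form a fraction $A^{-k}\le Q^{-1+\epsilon}$.

\medskip\noindent{\bf The \textsc{No} case}: Suppose that $\varphi(w)\ge-1/Q$ on $\cH$, and define
\[
\mu_V(\theta)=\frac{\varphi_{V,\theta}(w)+1/Q}{(1+1/Q)A^{|V|}} .
\]
These numbers are nonnegative. By orthogonality of characters, they form a $(k+3)$-local distribution. For any $V$, the assignments with $\varphi_{V,\theta}(w)\le1/Q$ have total probability at most $2/Q$. In particular, each constraint is violated with probability at most $2/Q\le2r^{-2k-2}$.

Let $V$ be the set given by Lemma~\ref{lem:spread}. Its assignments with $\mu_V(\theta)\le K^{-k}$ and $\varphi_{V,\theta}(w)>1/Q$ carry mass at least $r^{-2k}-2/Q\ge r^{-2k}/2$. So there are at least $r^{-2k}K^k/2$ of them. Now $K^k=B^{k^2}\ge A^{k-2}$ and $|\cS|\le r^kA^k$. Therefore $\varphi(w)>1/Q$ on a fraction of $\cS$ that is at least
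\[
\tfrac12\,r^{-3k}A^{-2}\ \ge\ A^{-3}\ \ge\ Q^{-\epsilon}.
\]
This proves Theorem~\ref{thm:system}. \qed

\end{document}
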